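# How Gaussian Must the Target Be? Nearly Sharp Particle Counts for the Gaussian Particle Flow

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Gaussian Particle Flow recovers a $D$-dimensional Gaussian target exactly with $D+1$ particles. We show that this guarantee is unstable. We consider targets whose negative log-density has Hessian within $\delta\le 1/2$ of the identity, and whose squared score error against the standard Gaussian is at most $\delta^2e^{-L}$ on average. For every large even $D$, we construct such a target with $L$ proportional to $D$. On it, the continuous-time flow with $D+1$ particles converges, from almost every initialization, to a Gaussian whose Kullback–Leibler divergence to the target is at least of order $\delta^2D$. More generally, let $\log^2D\lesssim L\lesssim D$ and draw the initial particles independently from a Gaussian. Then order $D^2/\sqrt L$ particles are necessary and, up to a factor $\log^{3/2}D$, sufficient for a long-time Wasserstein error of $\delta$ on all such targets. The cause is a slow rotation of the particle cloud. When the rotation is frozen, $D+1$ random particles give a mean square error that is exponentially small in $L$.

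**Keywords:** variational inference; Gaussian; particle flow; lower bound; overfitting

## 1. Introduction

Particle methods for *Variational Inference* **(VI)** draw their samples once and then transport them deterministically. This removes gradient noise but introduces a bias. For the *Gaussian Particle Flow* **(GPF)**, Galy-Fajou, Perrone and Opper [1] proved that the bias vanishes on Gaussian targets as soon as there are $D+1$ particles. They left guarantees for other targets as future work.

In practice, the relevant targets are only approximately Gaussian. Does the guarantee survive a small perturbation? If not, how many particles restore it?

We answer both questions for the long-time limit of the continuous flow, on well-conditioned targets in large even dimension. A perturbation of size $e^{-cD}$ can already produce, with $D+1$ particles, an error of the largest order that the Hessian bound allows. For perturbations of size $e^{-L}$ with $\log^2D\lesssim L\lesssim D$, the required number of Gaussian initial particles is $D^2/\sqrt L$, up to a factor $\log^{3/2}D$. Thus even an exponentially small perturbation raises the count from $D+1$ to about $D^{3/2}$. The lower bound uses an explicit real-analytic target. It covers every stable fixed point, and therefore the limit that the flow actually reaches.

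## 2. Related Work

### 2.1. The Variational Gaussian Approximation

The *Variational Gaussian Approximation* **(VGA)** of a target $p$ is the Gaussian $q^\star$ that minimizes the *Kullback–Leibler* **(KL)** divergence $\mathrm{KL}[q\|p]$. For strongly log-concave targets, gradient flows with exact expectations converge to it exponentially fast [2]. Query lower bounds in terms of the condition number appear in [3]. Our targets have condition number at most 3, and the obstruction comes from reusing the particles.

### 2.2. Particle-Based VI

Exactness on Gaussian targets was first proved for *Stein Variational Gradient Descent* **(SVGD)** with a linear kernel [4]. Liu et al. [5] proved convergence of the mean-field dynamics for strongly log-concave targets, and uniform-in-time finite-particle bounds for Gaussian targets. Balasubramanian et al. [6] strengthened the latter and transferred them to other targets through target-adapted nonlinear kernels. These finite-particle results use the closure of the moment equations, which a perturbation of the target destroys.

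For VI with fixed draws, the full-rank objective degenerates when there are fewer draws than dimensions [7,8]. We know of no earlier lower bound beyond this rank obstruction for targets that are close to Gaussian in KL divergence.

### 2.3. Related Approaches

Optimizing over projections can reveal spurious non-Gaussian structure in Gaussian samples. This is known in independent component analysis [9] and projection pursuit [10], and it is the mechanism we exploit. Testing second-order optimality along random directions is an idea from low-rank semidefinite programming [11]. We also use a Gram matrix estimate from ellipsoid fitting [12].

## 3. Gaussian Particle Flow on Nearly Gaussian Targets

Below, $\gamma=\mathcal N(0,I_D)$, and $c,K$ denote positive universal constants that may change between occurrences. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

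### 3.1. Nearly Gaussian Targets

For $0<\delta\le1/2$ and $L\ge0$, let $\mathcal P(\delta,L)$ be the set of densities $p\propto e^{-\varphi}$ with $\varphi(x)=\frac12|x|^2+h(x)$, $h\in C^2$, and

$$\sup_x\|\nabla^2h(x)\|\le\delta,\qquad \mathbb E_\gamma|\nabla h|^2\le\delta^2e^{-L}.\tag{1}$$

The logarithmic Sobolev and Talagrand inequalities for $p$ [13] give

$$\mathrm{KL}[q^\star\|p]\le\mathrm{KL}[\gamma\|p]\le\delta^2e^{-L},\qquad W_2^2(q,p)\le4\,\mathrm{KL}[q\|p]\quad\text{for all }q.\tag{2}$$

So $\gamma$ and $q^\star$ both lie within $2\delta e^{-L/2}$ of $p$ in the Wasserstein distance $W_2$. We therefore measure the error of $q=\mathcal N(m,C)$ by

$$\mathcal E=W_2(q,\gamma)=\big(|m|^2+\|C^{1/2}-I\|_F^2\big)^{1/2}.$$

### 3.2. Particle Dynamics

Let $x_1,\dots,x_N$ have empirical mean $m$ and nonsingular empirical covariance $C$. Put $g_i=\nabla\varphi(x_i)$ and $\bar g=\frac1N\sum_ig_i$. GPF [1] is the flow

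$$\frac{dx_i}{dt}=-\bar g+A(x_i-m),\qquad A=I-\frac1N\sum_jg_j(x_j-m)^\top,\tag{3}$$

and its output is $q=\mathcal N(m,C)$.

A *Gaussian initialization* consists of independent draws from any nondegenerate Gaussian. These are an affine image of independent $\xi_i\sim\gamma$. Let $\bar\xi$ and $\hat C$ be the empirical mean and covariance of the $\xi_i$, and set $z_i=\hat C^{-1/2}(\xi_i-\bar\xi)$. For other initializations, $z_i$ denotes the initial particles whitened in the same way.

The flow stays on the *orbit* $\{x_i=m+\Gamma z_i:\det\Gamma\neq0\}$, and it decreases the empirical free energy

$$\tilde{\mathcal F}(m,\Gamma)=-\log|\det\Gamma|+\frac1N\sum_i\varphi(m+\Gamma z_i).\tag{4}$$

Its fixed points are the critical points of $\tilde{\mathcal F}$. We call a fixed point *stable* if the Hessian of $\tilde{\mathcal F}$ there is positive semidefinite.

**Lemma 1.** *For $p\in\mathcal P(\delta,L)$, the flow stays in a compact part of its orbit, and all its limit points are fixed points. If $h$ is real-analytic, the flow converges, and its limit is stable for Lebesgue-almost every initial configuration.*

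**Proof.** The proof is given in Appendix A. □

Write $\Gamma=C^{1/2}O$ with $O$ orthogonal. The output does not depend on $O$, and for a Gaussian target neither does $\tilde{\mathcal F}$. An arbitrarily weak perturbation can therefore select $O$.

A parameter count suggests the consequence. The rotation has about $D^2$ parameters, and placing one particle in a set of probability $e^{-L}$ uses about $L$ of them. In such a set, $|\nabla h|$ can be of order $\delta\sqrt L$. Misplacing $D^2/L$ particles should thus cause an error of order $\delta D^2/(N\sqrt L)$. The next two theorems make this precise.

### 3.3. A Target That Captures the Particles

Let $D=2d$, and split $x=(u,v)\in\mathbb R^d\times\mathbb R^d$. Put $J=\mathrm{diag}(I_d,-I_d)$ and

$$Q(x)=x^\top Jx,\qquad r(x)=\sqrt{D+|x|^2},\qquad T(x)=Q(x)/r(x).$$

Set $\tau=8\sqrt L$ and $\beta=8\tau$, and let $M\ge100$ be a universal constant. Let $w_0$ be the tent function that rises with slope $1$ on $[\tau,2\tau]$, falls with slope $-1/M$ on $[2\tau,(M+2)\tau]$, and vanishes elsewhere. Define

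$$\kappa(t)=\tfrac\beta4\,\mathrm{sech}^2\big(\tfrac{\beta t}2\big),\qquad w=w_0*\kappa,\qquad G(t)=\int_{-\infty}^tw,\qquad \rho(r)=2+\tanh\frac{r-\sqrt{2D}}\tau.$$

The target $p_L$ is given by

$$h(x)=-a\,\rho(r(x))\,G(T(x)),\qquad a=\frac\delta{K_*M},\tag{5}$$

with a universal constant $K_*\ge2$. The factor $G$ attracts particles to the rare region $T>\tau$. The factor $\rho$ pushes the captured particles outward.

**Theorem 1.** *There are universal constants $c_0,c_1,K_0>0$ with the following property. Let $D$ be even and $K_0\log D\le L\le c_0D$. Then $p_L$ is real-analytic and belongs to $\mathcal P(\delta,L)$. Suppose that*

$$\max\{D+1,\;c_0D^2/L\}\le N\le c_0D^2/\log D.$$

*With probability at least $1-K_0/D$ over a Gaussian initialization, every stable fixed point on the orbit satisfies*

$$\mathcal E\ \ge\ c_1\,\frac{\delta D^2}{N\sqrt L},\tag{6}$$

*and GPF converges to one of them. For $N=D+1$ and $L=c_0D$, this conclusion holds for Lebesgue-almost every initial configuration.*

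**Proof.** The proof is given in Appendices B–D. □

In the last case, (2) shows that the limit $q$ satisfies

$$\mathrm{KL}[q\|p_L]\ge c\,\delta^2D,\qquad\text{whereas}\qquad\mathrm{KL}[q^\star\|p_L]\le\delta^2e^{-c_0D}.$$

### 3.4. A Matching Upper Bound

**Theorem 2.** *There is a universal $K$ with the following property. Let $K\log D\le L\le D$, $KD^2/L\le N\le D^3$ and $p\in\mathcal P(\delta,L)$. With probability at least $1-K/D$ over a Gaussian initialization, every fixed point on the orbit satisfies*

$$\mathcal E\le K\,\frac{\delta D^2\log^{3/2}D}{N\sqrt L}.$$

**Proof.** The proof is given in Appendix E. □

Let $N^\star$ be the smallest $N\ge D+1$ such that, for each $p\in\mathcal P(\delta,L)$, GPF with a Gaussian initialization has $\limsup_{t\to\infty}\mathcal E\le\delta$ with probability at least $1/2$.

**Corollary 1.** *For even $D$ and $K\log^2D\le L\le c_0D$,*

$$c\,\frac{D^2}{\sqrt L}\le N^\star\le K\,\frac{D^2\log^{3/2}D}{\sqrt L}.$$

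**Proof.** The upper bound follows from Theorem 2 and Lemma 1. For $D+1\le N\le cD^2/\sqrt L$, apply Theorem 1 with $L'=\max\{L,c_0D^2/N\}\le c_0D$, noting that $\mathcal P(\delta,L')\subset\mathcal P(\delta,L)$. The error is at least $c_1\delta\min\{D^2/(N\sqrt L),\,D/\sqrt{c_0N}\}$, which exceeds $\delta$ when $c$ is small. □

### 3.5. When $D+1$ Particles Are Enough

**Theorem 3.** *Let $N=D+1$ and $p\in\mathcal P(\delta,L)$.*

1. *Every fixed point with nonsingular covariance has $\mathcal E\le K\delta\sqrt D\,e^{-L/(D+2)}$.*
2. *Take $z_i$ from a Gaussian initialization, and minimize (4) over $m$ and symmetric positive definite $\Gamma$ only. The minimizer satisfies $\mathbb E[\mathcal E^2]\le K\delta^2e^{-2L/3}$.*

**Proof.** The proof is given in Appendix F. □

Part 1 shows that (6) is sharp up to a constant for $N=D+1$ and $L=c_0D$. It also shows that $D+1$ particles reach error $\delta$ once $L\ge KD\log D$, so the range of $L$ in Theorem 1 cannot be extended by more than a logarithmic factor.

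Part 2 identifies the rotation as the cause. On $p_L$ with $L=c_0D$, the same particles and the same objective give an exponentially small error with $O$ frozen, and an error of order $\delta\sqrt D$ with $O$ free.

### 3.6. Time Scale and Comparison with SVGD

The failure can be slow to appear. Start the flow for $p_L$ at a whitened configuration with $|z_i|\le2\sqrt D$ and $T(z_i)\le\tau/4$ for all $i$. Until some particle has moved a distance $1$, we have $-e^{-L}\le h(x_i)\le0$ by (W4) in Appendix B. The Gaussian part of $\tilde{\mathcal F}$ starts at its minimum, so $\tilde{\mathcal F}$ drops by at most $e^{-L}$.

Since $-d\tilde{\mathcal F}/dt=|\bar g|^2+\|A\|_F^2$, Cauchy–Schwarz bounds each displacement by $K\sqrt{Dte^{-L}}$. The particles therefore move by at most $K\sqrt D\,e^{-L/4}$ up to time $e^{L/2}$. During this time the free energy gives almost no sign that the flow has not converged.

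SVGD with the kernel $1+x^\top x'$ is also a gradient flow of $\tilde{\mathcal F}$ on the orbit, for the metric that gives the velocity field $x\mapsto Bx+b$ squared length $\|B\|_F^2+|b|^2$. The proof of Lemma 1 carries over, so Theorems 1 and 2 apply to it as well.

## 4. Discussion

In the worst case, being $e^{-L}$-close to a Gaussian saves only a factor of about $\sqrt L$ from $D^2$ particles, throughout the range of Corollary 1. The rotation, which is irrelevant for a Gaussian target, lets the particles find regions that the target almost never visits.

Our results concern the infinite-time limit of the continuous flow, and the constants are not optimized. They do not rule out good performance with early stopping. The factor $\log^{3/2}D$ and the window $D\lesssim L\lesssim D\log D$ remain open.

## Appendix A. Proof of Lemma 1

In the coordinates $(m,\Gamma)$, Equation (3) reads

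$$\dot m=-\nabla_m\tilde{\mathcal F},\qquad\dot\Gamma=-(\nabla_\Gamma\tilde{\mathcal F})\,\Gamma^\top\Gamma.$$

This is a gradient flow for an analytic Riemannian metric, as observed in [1]. Since $\varphi\ge|x|^2/8-\text{const}$, the sublevel sets of $\tilde{\mathcal F}$ are compact. Hence the flow is global and its limit points are critical. Bounded trajectories of analytic gradient flows converge [14].

At a fixed point that is not stable, the linearization along the orbit is minus a positive definite matrix times the Hessian, so it has a positive eigenvalue. The time-one map is a smooth local diffeomorphism of the open set of nondegenerate configurations, and its differential at this point has an eigenvalue larger than $1$. For such a map, the initial points that converge to fixed points with an eigenvalue of modulus larger than $1$ form a null set ([15], Theorem 2). □

## Appendix B. Properties of the Target

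We take $K_0$ large, so that $\tau$ and $D$ are as large as needed, and $c_0$ small, so that $\tau\le\sqrt D/300$. With $t_0=\tau-2/\beta$, the following hold.

- **(W1)** $0<w\le\tau$, $\;0<G\le M\tau^2$, $\;-1/M\le w'\le1$, $\;|w'|\le\beta w$, and $w^2\le2G$.
- **(W2)** $w'\ge\beta w/2$ on $(-\infty,t_0]$, and $w'\ge1/10$ on $[t_0,3\tau/2]$.
- **(W3)** $G\ge\tau^2/16$ on $[3\tau/2,\infty)$.
- **(W4)** $w,G\le e^{-\tau^2}$ on $(-\infty,\tau/2]$; $\;w\ge e^{-3\beta\tau}$ on $[-\tau,3\tau/2]$; and $w\le e^{-4\beta\tau}$ on $[(M+7)\tau,\infty)$.

To check them, note that $\kappa'/\kappa=-\beta\tanh(\beta t/2)$, that $\kappa\le\beta e^{-\beta|t|}$, and that $\int w_0\le M\tau^2$. Together with $(w^2)'\le2w$, this gives (W1), the first part of (W2), and the upper bounds in (W4).

Let $Z$ have the logistic density $\kappa$. On $[t_0,3\tau/2]$,

$$w'\ge\mathbb P(-\tau/2<Z<-2/\beta)-1/M\ge1/10.$$

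Thus $w$ increases on $(-\infty,3\tau/2]$ and $w(3\tau/2)\ge1$. With $|w'|\le\beta w$, this gives the lower bound in (W4). Finally, (W3) follows from $\mathbb P(Z\le0)=1/2$ and $\int_\tau^{3\tau/2}w_0=\tau^2/8$.

**Hessian.** The function $h$ is analytic because $\kappa$ is analytic in a strip. We have $|\nabla r|\le1$, $|\nabla T|\le3$ and $\|\nabla^2r\|+\|\nabla^2T\|\le K/\sqrt D$. Also $1\le\rho\le3$, $|\rho'|\le1/\tau$ and $|\rho''|\le1/\tau^2$. By (W1) and the product rule, $\|\nabla^2h\|\le KMa$. We choose $K_*$ so that this is at most $\delta$.

**Gradient.** Direct differentiation gives

$$\nabla h=\alpha_1x+\alpha_2Jx,\qquad\alpha_1=-a\Big(\frac{\rho'G}r-\frac{\rho wT}{r^2}\Big),\qquad\alpha_2=-\frac{2a\rho w}r.\tag{A1}$$

Since $|T|\le r$,

$$\sup|\alpha_1|+\sup|\alpha_2|\le\frac{a(M+9)\tau}{\sqrt D}\le\eta:=\frac\tau{2\sqrt D}.\tag{A2}$$

Moreover, $|\nabla h|\le a(G/\tau+9w)$. This is at most $\delta\tau$ everywhere, and at most $\delta e^{-\tau^2}$ where $T\le\tau/2$.

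For $\lambda^2\le1/8$, we have $\mathbb E_\gamma e^{\lambda Q}=(1-4\lambda^2)^{-d/2}\le e^{2\lambda^2D}$. Hence

$$\gamma(T>\tau/2)\le\gamma(Q>\tau\sqrt D/2)\le e^{-\tau^2/32}=e^{-2L}.$$

It follows that $\mathbb E_\gamma|\nabla h|^2\le\delta^2(64Le^{-2L}+e^{-2\tau^2})\le\delta^2e^{-L}$. So $p_L\in\mathcal P(\delta,L)$.

## Appendix C. Properties of the Initial Particles

We use standard Gaussian and spherical concentration, and the standard singular value bounds for Gaussian matrices [16].

**Lemma A1.** *Fix $\vartheta\in(0,1/2]$ and put $\ell=\lfloor\vartheta D\rfloor$. There is $c_\vartheta>0$ such that, for large $D$ and $D+1\le N\le c_\vartheta D^2/\log D$, the following hold with probability at least $1-K/D$.*

- **(R1)** *All $|z_i|$ and $|\xi_i|$ are within $K\sqrt{\log D}$ of $\sqrt D$.*
- **(R2)** *If $N\ge4D$, then $I/9\preceq\hat C\preceq4I$ and $|\bar\xi|\le1$.*
- **(R3)** *For all symmetric $U$, $\;\sum_i(\xi_i^\top U\xi_i-\mathrm{tr}\,U)^2\le KD^2\|U\|_F^2$.*
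- **(R4)** *If $\|\sigma\|_1\le4$ and $\sigma\in\mathbb R^N$ has $n\ge\ell$ entries of modulus at least $s$, then*
$$\Big\|\sum_i\sigma_i\xi_i\xi_i^\top\Big\|_*\ge c_\vartheta D^{3/2}s\sqrt n-1.$$

**Proof.** The matrix with rows $z_i^\top/\sqrt N$ has orthonormal columns, which span a uniformly random $D$-dimensional subspace of $\mathbf 1^\perp$. So $|z_i|/\sqrt{N-1}$ is the length of the projection of a fixed unit vector onto that subspace. Spherical concentration gives (R1) for $z_i$. The rest of (R1) and (R2) are standard.

*Proof of (R3).* Put $\hat\xi_i=\xi_i/|\xi_i|$ and $\Theta_{ij}=\langle\hat\xi_i,\hat\xi_j\rangle^2$. By ([12], Lemma 2.1), with probability at least $1-N^{-1}-2e^{-cN}$,

$$\|\Theta-\mathbb E\Theta\|\le K\big(D^{-1}+\sqrt{N/D^2}+N/D^2\big),\qquad \mathbb E\Theta=(1-\tfrac1D)I+\tfrac1D\mathbf{11}^\top.$$

The matrices $V_i=\hat\xi_i\hat\xi_i^\top-I/D$ have Gram matrix $\Theta-\frac1D\mathbf{11}^\top$, which therefore has norm at most $K$. Now use (R1), the bound $N\log D\le D^2$, and the identity

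$$\xi_i^\top U\xi_i-\mathrm{tr}\,U=|\xi_i|^2\,\mathrm{tr}(V_iU)+(|\xi_i|^2/D-1)\,\mathrm{tr}\,U.$$

*Proof of (R4).* First fix $\sigma$ and a set $\mathsf I$ of $n$ indices with $|\sigma_i|\ge s$. Let $\xi_i'$ and $\xi_i''$ be the first two blocks of $\ell$ coordinates of $\xi_i$. It suffices to bound the nuclear norm of the submatrix $\sum_i\sigma_i\xi_i'\xi_i''^\top$.

Given the $\xi_i'$, this submatrix has the law of $H\Xi$, where $\Xi$ is an $\ell\times\ell$ standard Gaussian matrix and

$$H^2=\sum_i\sigma_i^2\xi_i'\xi_i'^\top\succeq s^2H_0^2,\qquad H_0=\Big(\sum_{i\in\mathsf I}\xi_i'\xi_i'^\top\Big)^{1/2}.$$

Hence $\|H\Xi\|_*\ge s\|H_0\Xi\|_*$.

The matrix $H_0$ has the singular values of an $n\times\ell$ Gaussian matrix. The nuclear norm of that matrix is $\sqrt\ell$-Lipschitz. Its mean is at least $c\ell\sqrt n$, because $\|\cdot\|_*\ge\|\cdot\|_F^2/\|\cdot\|$. So, outside an event of probability $2e^{-cn\ell}$,

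$$\|H_0\|_*\ge c\ell\sqrt n,\qquad\|H_0\|_F\le2\sqrt{n\ell}.$$

The map $\Xi\mapsto\|H_0\Xi\|_*$ is $\|H_0\|_F$-Lipschitz. By rotation invariance, its mean is at least

$$\mathbb E\,\mathrm{tr}\big(H_0(\Xi\Xi^\top)^{1/2}\big)=\|H_0\|_*\,\mathbb E\|\Xi\|_*/\ell\ge c\,\ell^{3/2}\sqrt n.$$

Concentration gives $\|H\Xi\|_*\ge cs\ell^{3/2}\sqrt n$ with total failure probability at most $3e^{-c\ell^2}$.

Take a union bound over $n$ and over the vectors $\sigma$ with entries in $D^{-4}\mathbb Z$ of modulus at most $4$, with $\mathsf I$ the set of the $n$ largest moduli. There are at most $e^{5N\log D}$ such vectors, so the union bound succeeds for small $c_\vartheta$. Round a general $\sigma$ away from zero to this grid. This changes the nuclear norm by at most $ND^{-4}\max_i|\xi_i|^2\le1$. □

## Appendix D. Proof of Theorem 1: Every Stable Fixed Point Is Biased

Put $\theta=1/(3M)$, and work on the event of Lemma A1 with $\vartheta=\theta/8$. The constants are chosen in this order: $M$ (in Step 4), then $c_0$ small, then $\varepsilon$ small, then $K_0$ large. The generic constants $c,K$ do not depend on these choices.

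Suppose that a stable fixed point satisfies

$$\mathcal E\le\varepsilon\,\frac{aD^2}{N\tau}.\tag{A3}$$

We derive a contradiction. By Lemma 1, this proves the theorem. We write $T_i=T(x_i)$, $w_i=w(T_i)$, $\rho_i=\rho(r_i)$, and so on.

### Step 1. Location of the Particles

Let $\Sigma=\frac1N\sum_ix_ix_i^\top=C+mm^\top$. The equations $\bar g=0$ and $A=0$ give

$$m=-\frac1N\sum_i\nabla h(x_i),\qquad\Sigma-I=-\frac1N\sum_i\nabla h(x_i)x_i^\top.\tag{A4}$$

By (A1), (A2) and Cauchy–Schwarz, $\|\Sigma-I\|\le\eta\|\Sigma\|$ and $|m|\le\eta\|\Sigma\|^{1/2}$. Therefore $\|\Sigma-I\|$, $\|C-I\|$ and $|m|$ are all at most $1.02\,\eta$. Since $x_i=m+C^{1/2}Oz_i$, (R1) yields

$$\big||x_i|-\sqrt D\big|\le2\tau,\qquad0.98D\le|x_i|^2\le1.02D,\qquad\rho'(r_i)\ge c/\tau.\tag{A5}$$

We also have $\|\Sigma-I\|_F\le4\mathcal E$. Because $N\tau^2\ge64c_0D^2$, (A3) implies for small $\varepsilon$ that

$$\|\Sigma-I\|_F\le\min\{D/\sqrt N,\ \tau/8\}.\tag{A6}$$

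We claim that there is a universal $K_1$ such that

$$\sum_i(x_i^\top Ux_i)^2\le K_1D^2\|U\|_F^2\quad\text{for all traceless symmetric }U.\tag{A7}$$

If $N<4D$, the sum is at most $1.02\,DN\,\mathrm{tr}(U\Sigma U)$, which suffices. If $N\ge4D$, (R2) gives

$$x_i=B\xi_i+b,\qquad\|B\|,\ \|B^{-1}\|\le4,\qquad|b|\le5.\tag{A8}$$

Then $x_i^\top Ux_i=\xi_i^\top B^\top UB\xi_i+2b^\top UB\xi_i+\text{const}$. By (R2) and (R3), the sum of squared deviations of these numbers from their mean is at most $KD^2\|U\|_F^2$. Their mean is $\mathrm{tr}(U(\Sigma-I))$, which by (A6) contributes at most another $D^2\|U\|_F^2$.

### Step 2. A Small Error Leaves Few Captured Particles

Put $\pi_i=\rho_iw_i>0$. Taking the trace in (A4) gives

$$\frac Na\,\mathrm{tr}(\Sigma-I)=\sum_i\Big[\frac{\rho'(r_i)|x_i|^2}{r_i}G_i+\pi_iT_i\Big(2-\frac{|x_i|^2}{r_i^2}\Big)\Big].$$

By (A5), the first term in the bracket is at least $c\sqrt D\,G_i/\tau$. The second is negative only if $T_i<0$, and by (W4) these negative terms total at least $-1$. The left side is at most $4\sqrt DN\mathcal E/a$. So (A3) and (W1) give

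$$\sum_iG_i\le K\varepsilon D^2,\qquad\sum_iw_i^2\le K\varepsilon D^2.\tag{A9}$$

Split the indices into

$$\mathsf S=\{T_i<t_0\},\qquad\mathsf R=\{t_0\le T_i\le3\tau/2\},\qquad\mathsf O=\{T_i>3\tau/2\}.$$

By (W3), $|\mathsf O|\le K\varepsilon D^2/\tau^2$.

### Step 3. Stability under Rotations

For a $d\times d$ matrix $Y$, rotate all particles according to $\dot u=Yv$, $\dot v=-Y^\top u$. This curve stays on the orbit and preserves $\det C$ and every $|x_i|$. Along it,

$$\dot Q=4u^\top Yv,\qquad\ddot Q=4\big(|Yv|^2-|Y^\top u|^2\big).$$

Define

$$\omega_i=\pi_i/r_i,\qquad\omega_i'=\rho_iw'(T_i)/r_i^2,\qquad W=\sum_i\omega_ix_ix_i^\top.$$

The first derivative of $\tilde{\mathcal F}$ vanishes for every $Y$, so $W=\mathrm{diag}(W_u,W_v)$ is block diagonal. The second derivative is nonnegative, which means that

$$4\sum_i\omega_i'(u_i^\top Yv_i)^2\le\mathrm{tr}(YY^\top W_u)-\mathrm{tr}(Y^\top YW_v).\tag{A10}$$

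The next three steps use three different choices of $Y$.

### Step 4. The Set $\mathsf R$ Is Small

Take $i\in\mathsf R$ and $Y=u_iv_i^\top$. Since $|Q_i|\le D/100$, both $|u_i|^2$ and $|v_i|^2$ lie in $[0.48D,0.52D]$. By (W2),

$$\omega_i'(u_i^\top Yv_i)^2\ge D^3/400.$$

Every $j$ has $\omega_j'\ge-3/(MD)$, and (A7) gives $\sum_j(u_j^\top Yv_j)^2\le K_1D^4$. Fix $M=\max\{100,\,2400K_1\}$. The left side of (A10) is then at least $D^3/200$.

Sum over a set $\mathsf I\subset\mathsf R$ of size $n$, where $1\le n\le D$. This gives

$$\frac{nD^3}{200}\le\mathrm{tr}(WU),\qquad U=\sum_{i\in\mathsf I}\mathrm{diag}\big(|v_i|^2u_iu_i^\top,\ -|u_i|^2v_iv_i^\top\big).$$

The matrix $U$ is traceless, and $\|U\|_F\le KD\|\sum_{\mathsf I}x_ix_i^\top\|_F$. The traceless part of $\sum_{\mathsf I}x_ix_i^\top$ has Frobenius norm at most $\sqrt{K_1n}\,D$, by (A7) and duality. Its trace part has norm at most $1.02\,n\sqrt D$. Hence $\|U\|_F\le KD^2\sqrt n$.

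By (A9), $\|\omega\|_2\le K\sqrt{\varepsilon D}$. Using (A7) once more,

$$\mathrm{tr}(WU)\le\|\omega\|_2\sqrt{K_1}\,D\|U\|_F\le KD^3\sqrt{\varepsilon Dn}.$$

So $n\le K\varepsilon D$, and for small $\varepsilon$ this forces $|\mathsf R|\le\sqrt\varepsilon D$. With $\mathsf B=\mathsf R\cup\mathsf O$ and $N\tau^2\ge64c_0D^2$, we conclude that

$$|\mathsf B|\le k:=2\sqrt\varepsilon\,D^2/\tau^2\le\theta N/100.\tag{A11}$$

### Step 5. The Set $\mathsf B$ Carries a Fixed Share of the Weight

Let $P=\sum_i\pi_i$. We first bound $P$ from below. By (A6), and by (A7) with $U=J$,

$$\sum_iQ_i\ge-\frac{N\tau\sqrt D}8,\qquad\sum_{i\in\mathsf O}Q_i\le\sqrt{K_1k}\,D^{3/2}\le\frac{N\tau\sqrt D}8,$$

the last inequality holding for small $\varepsilon$. At least $N/2$ indices lie outside $\mathsf O$, so one of them has $T_i\ge-\tau$. By (W4), $P\ge e^{-3\beta\tau}$. The other tail bound in (W4) then gives

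$$\sum_{i:\,T_i\ge(M+7)\tau}\pi_iT_i\le6N\sqrt D\,e^{-4\beta\tau}\le P.\tag{A12}$$

Now average (A10) over a standard Gaussian matrix $Y$. Since $4|u|^2|v|^2=|x|^4-Q^2$, we obtain

$$\sum_i\big(\lambda_i\rho_iw'(T_i)-\pi_iT_i\big)\le0,\qquad\lambda_i=\frac{|x_i|^4-Q_i^2}{d\,r_i^2}\in[0,2].$$

If $i\in\mathsf S$ and $T_i\ge-\sqrt D/4$, then $\lambda_i\ge1/2$. By (W2), the summand is at least $(\beta/4-\tau)\pi_i=\tau\pi_i$. If $T_i<-\sqrt D/4$, the term $-\pi_iT_i$ alone gives the same bound.

For $i\in\mathsf B$, the summand is at least $-(16\tau+T_i)\pi_i$. With (A12), it follows that

$$\tau\sum_{\mathsf S}\pi_i\le(M+23)\,\tau\sum_{\mathsf B}\pi_i+P.$$

Thus $\sum_{\mathsf B}\pi_i\ge P/(2M)$, and by (A5),

$$\sum_{i\in\mathsf B}\omega_i\ge\theta\|\omega\|_1.\tag{A13}$$

### Step 6. The Matrix $W$ Is Close to a Multiple of the Identity

Choose an eigenbasis of $W$ that respects its two blocks, and split it into an upper and a lower half by eigenvalue. Let $\mu$ be the $d$-th largest eigenvalue, so that $0\le\mu\le\mathrm{tr}\,W/d\le3\|\omega\|_1$.

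Call an eigenvector *misplaced* if it belongs to $W_u$ and the lower half, or to $W_v$ and the upper half. Each block has the same number $j$ of misplaced eigenvectors. Let $\Omega$ be the sum of the distances from their eigenvalues to $\mu$. Then

$$\|W-\mu I\|_*=\mathrm{tr}(JW)+2\Omega.$$

Let $P_u$ and $P_v$ be the identity plus the projection onto the misplaced eigenvectors of the respective block. Average (A10) over $Y=P_u^{1/2}\,\Xi\,P_v^{1/2}$, with $\Xi$ standard Gaussian. The right side becomes $(d+j)(\mathrm{tr}(JW)-\Omega)$. Since $\omega_i'\ge-\beta\pi_i/r_i^2$, the left side is

$$4\sum_i\omega_i'(u_i^\top P_uu_i)(v_i^\top P_vv_i)\ge-4\beta\sum_i\pi_i\frac{|x_i|^4}{r_i^2}\ge-8d\beta P.$$

So $\Omega\le\mathrm{tr}(JW)+8\beta P$. By (A12), $\mathrm{tr}(JW)=\sum_i\pi_iT_i\le(M+8)\tau P$. Altogether,

$$\|W-\mu I\|_*\le KM\tau\sqrt D\,\|\omega\|_1.\tag{A14}$$

### Step 7. Contradiction

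The statements (A13) and (A14) are homogeneous, so we rescale $\omega$, $W$ and $\mu$ to make $\|\omega\|_1=1$. Let $\omega_{(1)}\ge\omega_{(2)}\ge\cdots$ be the ordered weights, and recall that $\ell=\lfloor\theta D/8\rfloor$.

*Case 1: the $\ell$ largest weights sum to at least $\theta/2$.* Let $\Pi$ be the projection onto the span of the corresponding particles, and put $X=\Pi-(\mathrm{tr}\,\Pi/D)I$. This matrix is traceless and $\|X\|\le1$. By (A5),

$$\|W-\mu I\|_*\ge\mathrm{tr}(XW)\ge0.98D\,\frac\theta2-1.02D\,\frac\theta8\ge\frac{\theta D}4.$$

Since $\tau\le8\sqrt{c_0D}$, this contradicts (A14) when $c_0$ is small in terms of $M$.

*Case 2: they sum to less than $\theta/2$.* By (A11) and (A13), $\sum_{\ell<n\le k}\omega_{(n)}\ge\theta/2$. In particular $k>\theta D/8$, so $N\ge4D$ and (A8) is available. As $\sum_{n\le k}n^{-1/2}\le2\sqrt k$, some $n\in(\ell,k]$ has

$$\omega_{(n)}\ge\frac\theta{4\sqrt{nk}}.$$

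Put $\sigma_i=\omega_i-\mu/N$. Then $\|\sigma\|_1\le4$, and $\mu/N\le\theta/(8k)$ by (A11). So $n$ entries of $\sigma$ are at least $\theta/(8\sqrt{nk})$. By (R4),

$$\Big\|\sum_i\sigma_i\xi_i\xi_i^\top\Big\|_*\ge\frac{c_\vartheta\theta D^{3/2}}{8\sqrt k}-1\ge c_M\,\varepsilon^{-1/4}\tau\sqrt D-1,$$

where $c_M>0$ depends only on $M$.

On the other hand, $\sum_i\sigma_ix_ix_i^\top=W-\mu\Sigma$. Its nuclear norm is at most $KM\tau\sqrt D$, by (A14) and $\|\Sigma-I\|\le\tau/\sqrt D$. In the substitution (A8), the terms containing $b$ have total nuclear norm at most $K\sqrt D$. Hence

$$\Big\|\sum_i\sigma_i\xi_i\xi_i^\top\Big\|_*\le KM\tau\sqrt D.$$

For small $\varepsilon$, the two bounds contradict each other. This proves (6) with $c_1=\varepsilon/(8K_*M)$.

Finally, let $N=D+1$. Every nondegenerate configuration then has $|z_i|^2=D$, and Case 2 cannot occur. The argument uses no other random property, so it applies to every orbit. □

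## Appendix E. Proof of Theorem 2: A Bound for All Fixed Points

Throughout, $f=|\nabla h|/\delta$. This function is 1-Lipschitz, and $\mathbb E_\gamma f^2\le e^{-L}$.

**Lemma A2.** *Let $y_1,\dots,y_N$ have empirical mean $0$ and covariance $I$. Let $x_i=m+Sy_i$ with $S$ symmetric positive definite. Suppose that the empirical free energy is stationary under changes of $m$ and symmetric changes of $S$. With $\Delta_i=x_i-y_i$,*

$$\mathcal E^2\le\frac{2\delta}N\sum_if(y_i)|\Delta_i|,\qquad\mathcal E^2\le\frac{4\delta^2}N\sum_if(y_i)^2.\tag{A15}$$

**Proof.** Note that $\frac1N\sum_i|\Delta_i|^2=\mathcal E^2$. Differentiating in the direction $(m,S-I)$ gives

$$|m|^2+\mathrm{tr}\big((S-S^{-1})(S-I)\big)=-\frac1N\sum_i\nabla h(x_i)^\top\Delta_i.$$

The left side is at least $\mathcal E^2$. The right side is at most $\frac\delta N\sum_if(y_i)|\Delta_i|+\delta\mathcal E^2$. As $\delta\le1/2$, the first bound follows. Cauchy–Schwarz gives the second. □

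Every fixed point on the orbit has this form, with $S=C^{1/2}$ and $y_i=Oz_i$. So we need to control $f(Oz_i)$ uniformly over orthogonal $O$.

The assumptions make $N/D$ large. With probability at least $1-K/D$, we have $|\xi_i|\le2\sqrt D$ for all $i$, and the following two properties hold.

- For every $O$, we have $Oz_i=B\xi_i+b$ with $(B,b)$ in the set
$$\mathcal K=\big\{\|BB^\top-I\|\le K\sqrt{D/N},\ \ |b|\le K\sqrt{D/N}\big\}.$$
- For every index set $\mathsf I$, $\;\|\sum_{\mathsf I}\xi_i\xi_i^\top\|\le K(D+|\mathsf I|\log D)$.

The second property follows from the singular value bound and a union bound over $\mathsf I$.

Fix $(B,b)\in\mathcal K$ and put $\nu=\mathcal N(b,BB^\top)$. In an eigenbasis of $BB^\top$, with eigenvalues $1+e_j$,

$$\int\Big(\frac{d\nu}{d\gamma}\Big)^2d\gamma=\prod_j\frac{\exp\big(b_j^2/(1-e_j)\big)}{\sqrt{1-e_j^2}}\le e^{KD^2/N}\le e^{L/4}.$$

By Cauchy–Schwarz, $\mathbb E_\nu f\le e^{-3L/8}$, and so $\nu(f>e^{-L/8})\le e^{-L/4}$. Write $f_i=f(B\xi_i+b)$. The probability that at least $k$ of the $f_i$ exceed $e^{-L/8}$ is at most

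$$(Ne^{-L/4})^k\le e^{-kL/8}.$$

In particular, $(\sum_if_i^2)^{1/2}$ has median at most $1$. It is a 2-Lipschitz function of the $\xi_i$, so it exceeds $1+s$ with probability at most $e^{-s^2/8}$.

Apply both bounds on a $D^{-10}$-net of $\mathcal K$, which has at most $e^{KD^2\log D}$ points. Passing to the nearest net point moves each particle by at most $D^{-9}$. We conclude that, with probability at least $1-K/D$, every $O$ admits a set $\mathsf I$ such that

$$|\mathsf I|\le k=\frac{KD^2\log D}L,\qquad\sum_{i\in\mathsf I}f(y_i)^2\le KD^2\log D,\qquad f(y_i)\le2D^{-9}\ \text{ for }i\notin\mathsf I.$$

Since $k\ge D$,

$$\sum_{\mathsf I}|\Delta_i|^2\le2k|m|^2+2\|S-I\|_F^2\,\Big\|\sum_{\mathsf I}y_iy_i^\top\Big\|\le K\mathcal E^2k\log D.$$

The first bound in (A15) now gives

$$\mathcal E\le4\delta D^{-9}+\frac{K\delta}N\sqrt{D^2\log D}\,\sqrt{k\log D}\le K\frac{\delta D^2\log^{3/2}D}{N\sqrt L}.\qquad\square$$

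## Appendix F. Proof of Theorem 3: The Case $N=D+1$

Whitened particles now lie on the sphere of radius $\sqrt D$. By the second bound in (A15), it suffices to control $f$ on this sphere.

**Part 1.** Let $|y|=\sqrt D$. The Lipschitz property gives $f(y)\le1+\sqrt{2D}\le3\sqrt D$. Put $t=f(y)/3\le\sqrt D$. On the ball of radius $t$ around $y$, we have $f\ge t$. This ball has Gaussian measure at least $(ct/\sqrt D)^D$, with $c\le1$. Therefore

$$(ct/\sqrt D)^{D+2}\le t^2(ct/\sqrt D)^D\le e^{-L},$$

and so $f(y)\le K\sqrt D\,e^{-L/(D+2)}$.

**Part 2.** The restricted objective is strictly convex and coercive, so it has a unique minimizer. Lemma A2 applies to it with $y_i=z_i$. By rotation invariance, each $z_i$ is uniform on the sphere.

For $0<s\le1$ and $\xi\sim\gamma$, the event $\big||\xi|-\sqrt D\big|\le s$ has probability at least $cs$, and it is independent of the direction of $\xi$. On this event, $f(\sqrt D\,\xi/|\xi|)\le f(\xi)+s$. Thus

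$$\mathbb E f(z_i)^2\le\frac{2e^{-L}}{cs}+2s^2.$$

Taking $s=e^{-L/3}$ completes the proof. □
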